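# A Sharp Eigenvalue Threshold for Planning with the Laplacian Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian representation describes each state by the $d$ smallest eigenvectors of the graph Laplacian of a behavior policy. We ask when it suffices for near-optimal control of a finite discounted Markov decision process, given a simulator and samples from the behavior's stationary distribution. Let $\kappa$ bound the $\chi^2$-divergence between the next-state distribution of any action and that of the behavior. Let $\lambda\in(0,1)$ be a lower bound on the first discarded eigenvalue. We prove that the worst-case cost changes from exponential to polynomial at $\lambda=2\kappa/(1+\kappa)$.

Above this value, we give an $\varepsilon$-optimal planner for every bounded reward. For fixed $\kappa$, $\lambda$, and smallest action probability of the behavior, its cost is polynomial in the horizon, in $1/\varepsilon$, and in a bound on the norms of the features and the initial density. The cost has no other dependence on the number of states. The dynamics need not be reversible, and no reward or value function has to be close to the span of the features. Below this value, every planner needs exponentially many queries in the horizon on some instance, even with exact eigenvectors and constant accuracy.

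## 1 Introduction

An agent in a large reinforcement learning (RL) problem visits a tiny fraction of the states, so it must rely on a representation to carry what it learns to the rest. Ideally, this representation is learned once, without rewards, and makes every later task easy.

The *Laplacian representation* (Mahadevan & Maggioni, 2007) is a leading candidate. It consists of the functions of the state that change most slowly under a behavior policy. It can be approximated with neural networks (Wu et al., 2019), and it has been used for exploration (Klissarov & Machado, 2023), planning (Shehmar et al., 2026), and transfer (Chandrasekar & Machado, 2026). Gomez et al. (2024) introduced an objective, ALLO, whose stable equilibrium contains the eigenvalues as well as the eigenvectors. They closed by asking how the eigenvalues could be used, and what a properly learned representation would do for the algorithms that depend on it.

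Existing theory answers only part of this. Bounds for Laplacian features control the error of projecting a value function or a reward onto their span (Petrik, 2007; Giorgi et al., 2026; Chandrasekar & Machado, 2026). For a fixed dimension, they leave an **error that more samples do not remove**. General planners that use features **assume that a value function is nearly linear** in them (Shariff & Szepesvári, 2020; Weisz et al., 2021). A reward-free representation cannot promise this, and even a small violation can make planning exponentially hard (Du et al., 2020). Planners that use no features reach any accuracy, but their cost is **exponential in the horizon** (Kearns et al., 2002; Beck et al., 2023).

In this work, we show that the Laplacian representation avoids all three problems once it is large enough, and that its eigenvalues say how large. Let $\kappa$ measure, in $\chi^2$-divergence, how much one action can change the next-state distribution. The rule is to keep eigenvectors until

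$$\min(\lambda_{d+1},1)>\frac{2\kappa}{1+\kappa}. \tag{1}$$

This rule does not involve the reward, the horizon, or the accuracy. When it holds with a fixed margin, and the features and initial density have polynomially bounded norms, planning with a simulator and a fixed number of actions takes polynomial time (Theorem 1). When the threshold is lowered by any fixed amount, planning can take exponential time (Theorem 2). To our knowledge, Theorem 1 is the first polynomial guarantee of arbitrarily accurate control, for all rewards, from a truncated Laplacian representation.

The rule can be met only if $\kappa<1$, meaning that actions are noisy or individually weak. Theorem 2 shows that for $\kappa\ge1$ no eigenvalue cutoff below one suffices. In such environments, which include deterministic ones, our planner still optimizes over the policies that follow the behavior with a large enough probability at each step (Section 5).

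## 2 Background

We first fix the setting and the representation, and then describe the planning problem and the closest earlier results.

**Reinforcement Learning.** We consider a Markov decision process (MDP) with finite state space $\mathcal S$, transition matrices $P_a$, rewards $r(s,a)\in[0,1]$, initial distribution $\mu_0$, and discount $\gamma\in[1/2,1)$. The horizon is $H=1/(1-\gamma)$. The optimal value function solves $V^*=\max_a[r(\cdot,a)+\gamma P_aV^*]$. The normalized return of an agent is
$$J=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(S_t,A_t)\in[0,1],$$
and its optimal value is $J^*$.

A behavior policy $\pi$ satisfies $\pi(a|s)\ge1/A$ for some $A\ge2$. For the uniform policy, $A$ is the number of actions. We write $P_\sigma$ for the transition matrix of a stationary policy $\sigma$, and $P=P_\pi$. We assume that $P$ has a stationary distribution $\rho$ with full support. Inner products, norms of functions, adjoints, and densities are taken with respect to $\rho$.

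**Laplacian Representation.** Following Wu et al. (2019), the Laplacian is $L=I-(P+P^*)/2$. Its quadratic form is
$$\mathcal E(W)=\langle W,LW\rangle=\langle W,(I-P)W\rangle.$$
It has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenvectors $e_1,e_2,\dots$. The Laplacian representation of dimension $d<|\mathcal S|$ is $\phi(s)=(e_1(s),\dots,e_d(s))$.

To include learned representations, we allow any orthonormal features $\phi=(u_1,\dots,u_d)$. Their *excess loss* in the graph drawing problem that ALLO solves is
$$\xi=\sum_{i\le d}\mathcal E(u_i)-\sum_{i\le d}\lambda_i.$$
We write $\Pi$ for the orthogonal projection onto their span, and $\Pi_\perp=I-\Pi$. The size of the problem is a number $B$ such that
$$\max_s|\phi(s)|^2\le B,\qquad \|\mu_0/\rho\|^2\le B,$$
where $|\cdot|$ is the Euclidean norm. If $\mu_0=\rho$ and the features are bounded by a constant, then $B=O(d)$. The coefficient vector of $\Pi W$ is $\mathbb E_\rho[\phi W]$, so
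$$\|\Pi W\|\le\sqrt B\;\mathbb E_\rho|W|. \tag{2}$$

**Planning with a Simulator.** A *query* draws a state from $\rho$, from $\mu_0$, or from $P_a(s,\cdot)$ for a state $s$ already seen. At each state it sees, the planner observes a label, $\phi(s)$, $r(s,\cdot)$, and $\pi(\cdot|s)$. It knows the scalar parameters of the problem. It may make queries in a preprocessing phase and before each real action. It is *$\varepsilon$-optimal* if $J\ge J^*-\varepsilon$, where $J$ includes the expectation over the planner's randomness.

**Control Strength.** The MDP has *control strength* at most $\kappa$ if, for all $s$ and $a$,
$$\sum_{s':\,P(s,s')>0}\frac{\big(P_a(s,s')-P(s,s')\big)^2}{P(s,s')}\le\kappa.$$
Since $P_a\le AP$, one can always take $\kappa=A-1$. The condition concerns a single step. Even for small fixed $\kappa$, a policy can make certain an event whose probability under $\pi$ is exponentially small in $H$.

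**Earlier Guarantees.** Giorgi et al. (2026) bound the truncation error for the behavior's own value function by a multiple of $(\lambda_2\lambda_{d+1})^{-1/2}$. Chandrasekar & Machado (2026) bound the change in the optimal value caused by truncating a smooth reward by a multiple of $H\lambda_{d+1}^{-1/2}$. Ollivier (2025) studies optimal features for regularized control in the limit of strong regularization. Slow modes have also been used to accelerate tabular dynamic programming (Bertsekas & Castañon, 1989; Lee et al., 2024), where each iteration touches every state.

## 3 Calibrated Laplacian Planning

Our planner stores only the projection of each value function onto the features. It recomputes the remaining part by simulation whenever a value is needed. Fix $\lambda\in(0,1]$, which plays the role of $\lambda_{d+1}$, and set
$$\delta=\frac{1-\gamma}{\gamma},\qquad \eta=4\lambda,\qquad c=\eta+\delta.$$

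**Implicit Value Iteration.** Define
$$\mathcal N(V)=\max_a\big[r(\cdot,a)/\gamma+(P_a-P)V\big].$$
The Bellman equation becomes $(\delta I+I-P)V^*=\mathcal N(V^*)$. We approach its solution through
$$(cI+I-P)U_t=\eta U_{t-1}+\mathcal N(U_t),\qquad U_0=0,\quad t=1,\dots,m. \tag{3}$$
Each step solves a control problem with a shorter horizon, as in the multi-step methods of Efroni et al. (2018). The matrix on the left can be inverted by simulation. Indeed, for any policy $\sigma$ and any $z>0$,
$$K_{\sigma,z}=z(zI+I-P_\sigma)^{-1}=\frac{z}{1+z}\sum_{k\ge0}(1+z)^{-k}P_\sigma^k$$
is the transition matrix of following $\sigma$ for a geometric number of steps with mean $1/z$.

**Calibration.** Unrolling (3) gives a recursion of depth at least $m$, which has exponential cost. We cut it at a logarithmic depth $n$, and let $U_{t,j}$ denote the approximation of depth $j\le n$. Before $U_{t-1,j}$ is used at step $t$, we add a linear correction $\phi^\top w_{t-1,j}$ that gives it approximately the same projection as $U_{t-1,n}$. The features thus carry the long-term information, and the recursion only has to reconstruct the rest. Inserting known low modes into a simulation is an idea from data assimilation (Olson & Titi, 2003). Here, the planner supplies these modes itself.

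**Multilevel Estimation.** We estimate nested expectations with the recursive multilevel device of Beck et al. (2023). Let $\hat X_0,\hat X_1,\dots$ be randomized procedures that take a state and return a number, and let $\hat X_{-1}=0$. For a transition matrix $K$ and an integer $M$, define
$$\mathrm{ML}_j(K,\hat X)(s)=\sum_{l=0}^{j}\frac1{M^{j-l+1}}\sum_{i=1}^{M^{j-l+1}}\big[\hat X_l(S_{l,i})-\hat X_{l-1}(S_{l,i})\big],\qquad S_{l,i}\sim K(s,\cdot).$$
Every draw and every call uses fresh randomness. If $\hat X_j$ has mean $X_j$, this estimator has mean $KX_j$.

**The Planner.** Set $\hat U_{0,j}=\hat U_{t,0}=0$ and $w_{0,j}=0$. For $t\ge1$, define
$$
\begin{aligned}
\hat Y_{t,j,a}&=\mathrm{ML}_j(P_a,\hat U_{t,\cdot}), &&0\le j\le n,\\
\hat g_{t,j}&=\eta\big(\hat U_{t-1,j}+\phi^\top w_{t-1,j}\big)+\max_a\Big[\frac{r(\cdot,a)}\gamma+\hat Y_{t,j,a}\Big]-\sum_a\pi(a|\cdot)\hat Y_{t,j,a}, &&0\le j<n,\\
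\hat U_{t,j+1}&=c^{-1}\,\mathrm{ML}_j(K_{\pi,c},\hat g_{t,\cdot}), &&0\le j<n.
\end{aligned}\tag{4}
$$
A call to $\hat g_{t,j}$ makes one call to $\hat Y_{t,j,a}$ for each action.

Preprocessing goes through $t=1,\dots,m$ in order. For each $j<n$, it stores as $w_{t,j}$ the average of $n_{\rm cal}$ independent copies of
$$\phi(S)\big(\hat U_{t,n}(S)-\hat U_{t,j}(S)\big),\qquad S\sim\rho. \tag{5}$$
To act at a state $s$, the planner picks an action that maximizes $r(s,a)+\gamma\hat Y_{m,n,a}(s)$. Appendix A.2 gives the values of $m$, $n$, $M$, and $n_{\rm cal}$.

## 4 Theoretical Results

The analysis of the planner has two parts: the discarded component of a value function must be recoverable from the stored one, and errors measured under $\rho$ must stay small under every policy. Both follow from one property of the features:
$$G(W):=\mathcal E(W)+4\lambda\|\Pi W\|^2\ \ge\ \lambda\|W\|^2\qquad\text{for all }W. \tag{6}$$
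The first lemma shows that exact eigenvectors have this property, and that rough approximations do too (see Appendix A.1 for the proof).

**Lemma 1.** *If orthonormal features have excess loss $\xi\le\lambda_{d+1}/4$, then (6) holds for every $0<\lambda\le\lambda_{d+1}-2\xi$. In particular, the Laplacian representation satisfies (6) for every $0<\lambda\le\lambda_{d+1}$.*

We next compare the effect of actions with the smoothing done by the behavior. Define
$$\Gamma W=\max_a|(P_a-P)W|,\qquad \theta=\sqrt{\kappa(2-\lambda)/\lambda},\qquad \Delta=1-\theta.$$
Then $|\mathcal N(V)-\mathcal N(V')|\le\Gamma(V-V')$. Moreover, **$\theta<1$ if and only if $\lambda>2\kappa/(1+\kappa)$**.

**Lemma 2.** *Suppose that the control strength is at most $\kappa$ and that (6) holds with $\lambda\le1$. For all functions $X$ and $W$,*
$$\|\Gamma W\|^2\le\theta^2\lambda\,G(W),\qquad \langle|X|,\Gamma W\rangle\le\theta\sqrt{G(X)G(W)}.$$

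*Proof.* We have
$$(P_a-P)W(s)=\sum_{s'}\big(P_a(s,s')-P(s,s')\big)\big(W(s')-PW(s)\big).$$
By Cauchy–Schwarz, $(\Gamma W)^2\le\kappa\,[P(W^2)-(PW)^2]$. Stationarity gives $\|\Gamma W\|^2\le\kappa(\|W\|^2-\|PW\|^2)$. Expanding $\|PW-(1-\lambda)W\|^2\ge0$, we get
$$\|W\|^2-\|PW\|^2\le\lambda^2\|W\|^2+2(1-\lambda)\mathcal E(W)\le(2-\lambda)G(W).$$
This proves the first bound. The second follows from $\|X\|^2\le G(X)/\lambda$. ∎

As a consequence, $d$ coefficients identify the optimal value function exactly, even when it is far from the span of the features. In the language of Foias & Prodi (1967), the features are *determining modes* of the Bellman equation.

**Corollary 1.** *Assume the hypotheses of Lemma 2 and $\theta<1$. If $\Pi V=\Pi V^*$ and the Bellman residual of $V$ lies in the span of the features, then $V=V^*$.*

*Proof.* The difference $W=V-V^*$ is orthogonal to the features, and hence to the residual. Therefore
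$$\delta\|W\|^2+G(W)=\langle W,\mathcal N(V)-\mathcal N(V^*)\rangle\le\theta G(W),$$
so $W=0$. ∎

The same inequality shows that the behavior covers the states visited by every policy. Let $R=2\sqrt{B/\Delta}$, and let $\mathcal D$ be the set of probability densities $f$ with $\|f\|\le R$. It contains the constant $1$ and $\mu_0/\rho$.

**Lemma 3.** *Assume the hypotheses of Lemma 2 and $\theta<1$. For every stationary policy $\sigma$ and every $z>0$, the adjoint $K_{\sigma,z}^*$ maps $\mathcal D$ into itself.*

*Proof.* Let $f_0\in\mathcal D$. The probability density $f=K_{\sigma,z}^*f_0$ satisfies $zf+(I-P_\sigma^*)f=zf_0$. Pairing with $f$ gives
$$z\|f\|^2+\mathcal E(f)=z\langle f,f_0\rangle+\langle f,(P_\sigma-P)f\rangle\le z\|f\|\|f_0\|+\theta G(f).$$
If $\|f\|\le\|f_0\|$, we are done. Otherwise $\mathcal E(f)\le\theta G(f)$, that is, $\Delta G(f)\le4\lambda\|\Pi f\|^2$. By (2) and (6), $\Delta\lambda\|f\|^2\le4\lambda B$. ∎

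We can now state the guarantee above the threshold.

**Theorem 1.** *Consider the setting of Section 2, with control strength at most $\kappa$ and $2\kappa/(1+\kappa)<\lambda\le1$. Let $\phi$ be the Laplacian representation with $\lambda_{d+1}\ge\lambda$, or any orthonormal features that satisfy (6). For every reward and every $\varepsilon\in(0,1)$, the planner of Section 3 is $\varepsilon$-optimal. Its expected number of queries and arithmetic operations, in preprocessing and in each decision, is at most*
$$\Big(\frac{BH}{\varepsilon\lambda\Delta}\Big)^{\frac C\Delta\log\frac{A}{\lambda\Delta}},$$
*where $C$ is a universal constant. For fixed $\kappa$, $\lambda$, and $A$, this is polynomial in $B$, $H$, and $1/\varepsilon$.*

*Proof Sketch.* Appendix A.2 contains the full proof. Calibration removes the projected part of the difference that one step of (3) passes to the next. Lemma 2 then makes the differences between successive depths shrink at a rate that does not depend on $H$. A logarithmic depth therefore solves (3) up to a small residual, and the same decay controls the multilevel variances. Lemma 3 turns small residuals under $\rho$ into a small loss of return. ∎

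Finally, the threshold is a property of the problem, and no other planner can lower it.

**Theorem 2.** *Let $0<\lambda<\min\{1,\,2\kappa/(1+\kappa)\}$. There are positive constants $A,\varepsilon_0,c_0,H_0$, depending only on $\kappa$ and $\lambda$, with the following property. For every $H\ge H_0$, there are a dimension $d$ and a family of MDPs with $A$ actions, uniform behavior, control strength at most $\kappa$, $\lambda_{d+1}\ge\lambda$, and $B=H^2$, such that the following holds.*

*Suppose that a planner is given the exact $d$-dimensional Laplacian representation and all eigenvalues, and is $\varepsilon_0$-optimal on every member of the family. Then, on some member, it makes more than $e^{c_0H}$ expected queries during preprocessing and its first $H$ decisions.*

*Proof Sketch.* Appendix A.3 contains the full proof. The state has a hidden bit that the behavior flips with probability $p=\lambda/2$, so the eigenvectors with eigenvalue below $\lambda$ do not reveal it. An action can suppress the flip at a $\chi^2$-cost of $p/(1-p)$, and this is below $\kappa$ exactly when $\lambda<2\kappa/(1+\kappa)$. To be optimal, the agent must protect the bit for about $H/2$ steps, using a hidden action at each step. No observation depends on the bit before the last of these steps. ∎

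## 5 Consequences

We illustrate the results by considering the choice of dimension, large state spaces, strong actions, and the role of the features.

**Choosing and Learning the Representation.** At the stable equilibrium of ALLO, the diagonal dual variables equal $-2\lambda_i$ (Gomez et al., 2024). Given a bound $\kappa<1$, condition (1) therefore gives a stopping rule for adding components. By Lemma 1, orthonormal features need only have an excess loss below a level set by $\lambda_{d+1}$ and its margin over the threshold. This level does not shrink with $\varepsilon$ or $1/H$, and no gap between consecutive eigenvalues is needed.

**Large State Spaces.** Let $\mathcal S=\mathcal X\times\{\pm1\}^N$, with a uniform initial state. Suppose that the behavior moves the first coordinate by any doubly stochastic matrix, and independently flips each bit with probability $p\in(0,1/2]$. On the orthogonal complement of the functions of the first coordinate, $P$ has norm at most $1-2p$. The eigenvectors with eigenvalue below $2p$ thus depend only on that coordinate, and we may take $B=|\mathcal X|$. Rewards and action effects may depend on all the bits in an arbitrary way. As long as $\kappa<p/(1-p)$, the bound of Theorem 1 does not depend on $N$.

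**Arbitrary Environments.** Take any MDP in the setting of Section 2, possibly deterministic, and let $\omega\in(0,1]$. Replace action $a$ by the action that plays $a$ with probability $\omega$ and follows $\pi$ otherwise. The new MDP has the same Laplacian, and its control strength is at most $\omega^2(A-1)$. Suppose that $\lambda\le\min(\lambda_{d+1},1)$ and $\omega^2(A-1)<\lambda/(2-\lambda)$. Then Theorem 1 gives a planner that is within $\varepsilon$ of every policy of the form $(1-\omega)\pi+\omega\sigma$.

**Necessity of the Features.** The spectral condition alone does not make planning easy. The instances of Theorem 2 have at most $2H$ eigenvalues below one, and the corresponding representation still satisfies $B=H^2$ (see Appendix A.3). For $\kappa<1$, Theorem 1 solves these same instances in polynomial time from this larger representation. Access to the additional eigenvectors therefore gives an exponential saving.

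## 6 Conclusion

We proved that simulator-based planning with the Laplacian representation has a sharp worst-case threshold at the eigenvalue $2\kappa/(1+\kappa)$. Above it, one reward-free representation supports arbitrarily accurate control for all rewards, at a cost polynomial in $B$, $H$, and $1/\varepsilon$ when the other parameters are fixed. Below it, the representation can omit information that is exponentially expensive to recover.

The result concerns complexity: the degree of the polynomial is large, and we have not tested the planner empirically. We leave open the case of equality at the threshold, and whether the bound on the largest feature norm can be weakened. It would also be useful to know which richer representations, such as those of state–action pairs, give a similar guarantee when $\kappa\ge1$.

## References

- C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
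- D. Bertsekas and D. Castañon. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Transactions on Automatic Control*, 1989.
- S. Chandrasekar and M. C. Machado. The Laplacian Keyboard: Beyond the linear span. arXiv:2602.07730, 2026.
- S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.
- C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 1967.
- T. Giorgi, P. Olivieri, K. Jiang, L. Toni, and M. Papini. Impact of connectivity on Laplacian representations in reinforcement learning. arXiv:2603.08558, 2026.
- D. Gomez, M. Bowling, and M. C. Machado. Proper Laplacian representation learning. *ICLR*, 2024.
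- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- M. Klissarov and M. C. Machado. Deep Laplacian-based options for temporally-extended exploration. *ICML*, 2023.
- J. Lee, A. Rakhsha, E. Ryu, and A. Farahmand. Deflated dynamics value iteration. arXiv preprint, 2024.
- S. Mahadevan and M. Maggioni. Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes. *JMLR*, 2007.
- Y. Ollivier. Which features are best for successor features? arXiv:2502.10790, 2025.
- E. Olson and E. Titi. Determining modes for continuous data assimilation in 2D turbulence. *Journal of Statistical Physics*, 2003.
- M. Petrik. An analysis of Laplacian methods for value function approximation in MDPs. *IJCAI*, 2007.
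- R. Shariff and C. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. arXiv:2007.06184, 2020.
- D. Shehmar, M. Schlegel, M. E. Taylor, and M. C. Machado. Laplacian representations for decision-time planning. arXiv:2602.05031, 2026.
- J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 1993.
- G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. arXiv:2102.02049, 2021.
- Y. Wu, G. Tucker, and O. Nachum. The Laplacian in RL: Learning representations with efficient approximations. *ICLR*, 2019.

## A Additional Theoretical Derivations

### A.1 Proof of Lemma 1

Let $\Lambda=\lambda_{d+1}$ and $Q=\sum_{i\le d}(\Lambda-\lambda_i)\,e_i\otimes e_i$. Then $0\preceq Q\preceq\Lambda I$ and $L\succeq\Lambda I-Q$. Consequently,
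$$\sum_{i\le d}\langle u_i,Qu_i\rangle\ge d\Lambda-\sum_{i\le d}\mathcal E(u_i)=\operatorname{tr}Q-\xi.$$
The positive semidefinite operator $\Pi_\perp Q\Pi_\perp$ therefore has trace, and hence norm, at most $\xi$. This gives $\langle W,QW\rangle\le2\Lambda\|\Pi W\|^2+2\xi\|\Pi_\perp W\|^2$, and so
$$\mathcal E(W)\ge(\Lambda-2\xi)\|\Pi_\perp W\|^2-\Lambda\|\Pi W\|^2.$$
For $\lambda=\Lambda-2\xi$ we have $\Lambda\le2\lambda$, and (6) follows. For $0<\lambda'<\lambda$, multiply (6) by $\lambda'/\lambda$ and use $\mathcal E\ge0$. ∎

### A.2 Proof of Theorem 1

**Parameters.** Note that $1/H\le\delta\le1$, $\eta\le4$, and $4\lambda\le c\le5$. Set
$$m=\Big\lceil5H\ln\frac{32H}\varepsilon\Big\rceil,\quad M=\Big\lceil\frac{3000A}{\Delta^2\lambda^3}\Big\rceil,\quad \alpha=1-\frac\Delta{10},\quad \iota=\frac{\Delta^2\lambda}{400},\quad Z=\frac{250\,mBH^2}\lambda.$$
Let $n$ be the smallest integer for which $h:=\sqrt{Z\alpha^n}\le\varepsilon/(132HR)$. Finally, set
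$$\tau^2=\frac{\iota\alpha^n}{32m},\qquad n_{\rm cal}=\Big\lceil\frac{6mn^3BZ}{\lambda\varepsilon\tau^2}\Big\rceil.$$

**Notation.** The procedures with first index $t$ depend only on the stored weights with first index below $t$. Means and variances are conditional on these weights. Removing a hat denotes the mean, and
$$\operatorname{var}(\hat X)=\sum_s\rho(s)\operatorname{Var}\hat X(s).$$
Call step $t$ *calibrated* if
$$\|\phi^\top w_{t,j}-\Pi(U_{t,n}-U_{t,j})\|\le\tau\qquad\text{for all }j<n.$$
Define $\|W\|_{\mathcal D}=\max_{f\in\mathcal D}\langle f,|W|\rangle$, so that $\mathbb E_\rho|W|\le\|W\|_{\mathcal D}\le R\|W\|$. Let $W_t=|U_{t,n}-V^*|$.

Fix $1\le T\le m$ and assume the following.

> $(\mathrm I_T)$ Every step $t<T$ is calibrated and satisfies $\|W_t\|_{\mathcal D}\le2H$.

This holds for $T=1$. We will show that it gives the same two properties at step $T$, except with probability $\varepsilon/(2m)$.

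Below, sums over $t$ run from $1$ to $T$. Put $D_{t,j}=U_{t,j}-U_{t,j-1}$ and
$$F_j=\sum_t\big[\eta\|\Pi_\perp D_{t,j}\|^2+G(D_{t,j})\big],\qquad v_j=\sum_t\operatorname{var}(\hat U_{t,j}),\qquad v'_j=\sum_{t,a}\operatorname{var}(\hat Y_{t,j,a}).$$
All three are zero for $j\le0$. By (6), $\sum_t\|D_{t,j}\|^2\le F_j/\lambda$.

**Step 1: Equations for the means.** The last two terms of $\hat g_{t,j}$ in (4) together differ from $\mathcal N(U_{t,j})$ by at most $2\max_a|\hat Y_{t,j,a}-P_aU_{t,j}|$. Their squared bias and their variance, averaged under $\rho$ and summed over $t$, are thus each at most $4v_j'$. For $0\le j<n$, calibration of the earlier steps gives
$$(cI+I-P)U_{t,j+1}=g_{t,j}=\eta\Pi_\perp U_{t-1,j}+\eta\Pi U_{t-1,n}+\mathcal N(U_{t,j})+\beta_{t,j}, \tag{7}$$
where the error $\beta_{t,j}$ and the variance satisfy
$$\sum_t\|\beta_{t,j}\|^2\le8v_j'+32m\tau^2=8v'_j+\iota\alpha^n,\qquad \sum_t\operatorname{var}(\hat g_{t,j})\le16v_j+4v_j'. \tag{8}$$

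**Step 2: Contraction between depths.** Since $c\ge\eta=4\lambda$, every $X$ satisfies
$$\langle X,(cI+I-P)X\rangle\ge\eta\|\Pi_\perp X\|^2+G(X). \tag{9}$$
Let $1\le j<n$, $X=D_{t,j+1}$, and $\beta'=\beta_{t,j}-\beta_{t,j-1}$. Subtract (7) at depth $j-1$ from (7) at depth $j$. The term $\eta\Pi U_{t-1,n}$ cancels, leaving
$$(cI+I-P)X=\eta\Pi_\perp D_{t-1,j}+\mathcal N(U_{t,j})-\mathcal N(U_{t,j-1})+\beta'.$$
Pair this with $X$. By Lemma 2, (6), and Young's inequality, the right side is at most
$$\frac\eta2\big(\|\Pi_\perp X\|^2+\|\Pi_\perp D_{t-1,j}\|^2\big)+\frac\theta2\big(G(X)+G(D_{t,j})\big)+\frac\Delta2G(X)+\frac{\|\beta'\|^2}{2\Delta\lambda}.$$
Using (9) and $\theta+\Delta=1$, we obtain
$$\eta\|\Pi_\perp X\|^2+G(X)\le\eta\|\Pi_\perp D_{t-1,j}\|^2+\theta G(D_{t,j})+\frac{\|\beta'\|^2}{\Delta\lambda}.$$
We sum over $t$ and use $D_{0,j}=0$. By (6), $\eta\|\Pi_\perp D\|^2\le4G(D)$ for every $D$, so $\sum_tG(D_{t,j})\ge F_j/5$. Hence
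$$F_{j+1}\le\Big(1-\frac\Delta5\Big)F_j+\frac1{\Delta\lambda}\sum_t\|\beta_{t,j}-\beta_{t,j-1}\|^2. \tag{10}$$

For the first depth, $(cI+I-P)D_{t,1}=g_{t,0}$, so (6) and (9) give $F_1\le\sum_t\|g_{t,0}\|^2/\lambda$. By $(\mathrm I_T)$, $\mathbb E_\rho|U_{t-1,n}|\le3H$. Since $\hat Y_{t,0,a}=0$ and $0\le\mathcal N(0)\le2$, inequality (2) gives
$$\|g_{t,0}\|\le12\sqrt BH+2+4\tau\le15\sqrt BH.$$
Thus $F_1\le225\,mBH^2/\lambda\le Z\alpha$.

**Step 3: Variances.** By independence, the variance of $\mathrm{ML}_j(K,\hat X)$ is pointwise at most
$$\sum_{l=0}^jM^{l-j-1}K\big[(X_l-X_{l-1})^2+\operatorname{Var}\hat X_l+\operatorname{Var}\hat X_{l-1}\big].$$
We have $\rho K_{\pi,c}=\rho$ and $\sum_a\rho P_a\le A\rho$. Also, $g_{t,l}-g_{t,l-1}=(cI+I-P)D_{t,l+1}$ has norm at most $7\|D_{t,l+1}\|$. Together with (8), these facts give
$$v_{j+1}\le\frac1{16\lambda^2}\sum_{l=0}^jM^{l-j-1}\Big[\frac{49F_{l+1}}\lambda+16(v_l+v_{l-1})+4(v'_l+v'_{l-1})\Big], \tag{11}$$
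$$v'_{j}\le A\sum_{l=0}^jM^{l-j-1}\Big[\frac{F_l}\lambda+v_l+v_{l-1}\Big]. \tag{12}$$

We claim that, for $0\le j\le n$,
$$F_j\le Z\alpha^j,\qquad v_j\le Z\alpha^j,\qquad v_j'\le\iota Z\alpha^j. \tag{13}$$
This is clear for $j=0$. Suppose that it holds up to some $j<n$. By (8), $\sum_t\|\beta_{t,l}\|^2\le9\iota Z\alpha^l$ for $l\le j$.

If $j=0$, the bound on $F_1$ was proved in Step 2. If $j\ge1$, then $\alpha\ge0.9$ shows that the last sum in (10) is at most $38\iota Z\alpha^j$. Therefore
$$F_{j+1}\le\Big(1-\frac\Delta5+\frac{38\Delta}{400}\Big)Z\alpha^j\le Z\alpha^{j+1}.$$
Next, $\sum_{l=0}^jM^{l-j-1}\alpha^l\le2\alpha^j/M$. Applying (11) and then (12), we get
$$v_{j+1}\le\frac{11Z\alpha^j}{\lambda^3M}\le Z\alpha^{j+1},\qquad v'_{j+1}\le\frac{7AZ\alpha^{j+1}}{\lambda M}\le\iota Z\alpha^{j+1}.$$
This proves (13).

**Step 4: Distance to the optimal value.** For $t\le T$, equation (7) with $j=n-1$ can be written as
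$$(1+c)U_{t,n}=\eta U_{t-1,n}+\max_a\big[r(\cdot,a)/\gamma+P_aU_{t,n}\big]+\zeta_t,$$
where
$$\zeta_t=-\eta\Pi_\perp D_{t-1,n}+\mathcal N(U_{t,n-1})-\mathcal N(U_{t,n})+\beta_{t,n-1}.$$
By (13), Lemma 2, and (8), $\|\zeta_t\|\le2h+h+h=4h$.

The function $V^*$ satisfies the same equation, with itself in place of both iterates and with no residual. Subtracting gives
$$(1+c)W_t\le\eta W_{t-1}+P_\sigma W_t+|\zeta_t|,$$
where the policy $\sigma$ attains $\max_aP_aW_t$. The matrix $K_{\sigma,c}$ is nonnegative, so
$$W_t\le c^{-1}K_{\sigma,c}\big(\eta W_{t-1}+|\zeta_t|\big).$$
By Lemma 3, $\|W_t\|_{\mathcal D}\le(\eta\|W_{t-1}\|_{\mathcal D}+4Rh)/c$. We iterate this bound, using $\|W_0\|_{\mathcal D}\le H$, $\eta/c\le1-1/(5H)$, and $c-\eta\ge1/H$:
$$\|W_T\|_{\mathcal D}\le He^{-T/(5H)}+4HRh\le2H. \tag{14}$$

**Step 5: Calibration.** For $t=T$, the mean of the vector in (5) is the coefficient vector of $\Pi(U_{T,n}-U_{T,j})$. By (13), its second moment is at most
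$$B\big(\|U_{T,n}-U_{T,j}\|^2+v_n+v_j\big)\le\frac{3Bn^2Z}\lambda.$$
By Chebyshev's inequality and a union bound over $j<n$, step $T$ fails to be calibrated with probability at most
$$\frac{3Bn^3Z}{\lambda\tau^2n_{\rm cal}}\le\frac{\varepsilon}{2m}.$$
This completes the induction on $T$. With probability at least $1-\varepsilon/2$, both (13) and (14) hold for $T=m$.

**Step 6: Return.** Condition on weights for which these bounds hold. Each decision uses fresh randomness, so the planner follows a stationary randomized policy $\hat\sigma$. Its discounted state density is $f=K_{\hat\sigma,\delta}^*(\mu_0/\rho)$, which lies in $\mathcal D$ by Lemma 3. The performance difference identity (Kakade & Langford, 2002) states that
$$J^*-J(\hat\sigma)=\mathbb E_{s\sim f\rho,\;a\sim\hat\sigma(\cdot|s)}\big[V^*(s)-r(s,a)-\gamma P_aV^*(s)\big].$$
For the action chosen by the planner, the bracket is at most
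$$2\max_a|\hat Y_{m,n,a}-P_aU_{m,n}|+2\max_aP_aW_m.$$
By Cauchy–Schwarz, the first term has expectation at most $2R\sqrt{v_n'}\le Rh$.

For the second term, let $\sigma$ attain the maximum. We have $P_\sigma\le4K_{\sigma,1}$ entrywise, so Lemma 3 gives $\langle f,P_\sigma W_m\rangle\le4\|W_m\|_{\mathcal D}$. By (14),
$$J^*-J(\hat\sigma)\le8He^{-m/(5H)}+33HRh\le\frac\varepsilon2.$$
The event that calibration fails contributes at most another $\varepsilon/2$.

**Step 7: Cost.** Define the size of a call as the expected number of calls and queries that it generates, including itself. We show by induction on $j$ that $\hat U_{t,j}$ has size at most $M^{3j}$, for all $t$ and all weights. This is clear for $j=0$.

If it holds up to $j$, then for $l\le j$ the sizes of $\hat Y_{t,l,a}$ and $\hat g_{t,l}$ are at most $4M^{3l+1}$ and $5AM^{3l+1}$, respectively. A draw from $K_{\pi,c}$ takes $1/c\le M$ expected queries. The size of $\hat U_{t,j+1}$ is therefore at most
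$$1+\sum_{l=0}^jM^{j-l+1}\big(M+10AM^{3l+1}\big)\le12AM^{3j+2}\le M^{3j+3}.$$

Preprocessing and each decision thus take $O\big((d+A)\,m\,n\,n_{\rm cal}\,A\,M^{3n+1}\big)$ expected operations. Here $d=\mathbb E_\rho|\phi|^2\le B$, and
$$n=O\Big(\frac1\Delta\log\frac{BH}{\varepsilon\lambda\Delta}\Big).$$
By the minimality of $n$, the numbers $\alpha^{-n}$, $1/\tau$, and $n_{\rm cal}$ are bounded by a fixed polynomial in $BH/(\varepsilon\lambda\Delta)$. Since $\log M=O(\log(A/(\lambda\Delta)))$, the stated bound follows. ∎

### A.3 Proof of Theorem 2

**Construction.** Let $p=\lambda/2$. The hypothesis says that $p<1/2$ and $p/(1-p)<\kappa$. Choose an integer $k\ge2$ and a number $q>0$ such that
$$2p+\frac{2p}k+2q\le1,\qquad \frac{p+q}{1-p-q}\le\kappa. \tag{15}$$
Let $H\ge\max(4,1/q)$ and $\ell=\lfloor H/2\rfloor-1$. There are $k$ *cheap* actions, named $1,\dots,k$, and $k$ *costly* actions, so $A=2k$. A state consists of:

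- a clock $x\in\{0,\dots,\ell\}$;
- a flag $y\in\{0,1\}$, which is also the reward;
- a bit $b\in\{\text{good},\text{bad}\}$;
- a key $z\in\{1,\dots,k\}$;
- a serial number in $\{1,\dots,N_0\}$, where $N_0$ is chosen below.

Initially $x=0$, $y=1$, the bit is good, and the key and serial number are uniform. At each step, the clock advances modulo $\ell+1$, and the key and serial number are redrawn uniformly. In addition, exactly one of three events occurs:

- a *flip*, which changes $b$ and keeps $y$;
- a *switch*, which changes $y$ and redraws $b$ uniformly;
- nothing, which keeps both.

The probability of a flip is given by the following table.

| | cheap, $a=z$ | cheap, $a\ne z$ | costly |
|---|---|---|---|
| good bit: $p^+(a,z)$ | $0$ | $2p$ | $2p/k$ |
| bad bit: $p^-(a)$ | $0$ | $0$ | $2p$ |

If $y=0$, a switch has probability $1/H$. If $y=1$, it has probability $0$ under cheap actions and $2q$ under costly ones, with one exception: when $y=1$, $x=\ell$, and the bit is bad, it has probability $q$ under every action.

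The family consists of all relabelings of the states of this MDP. Always playing $a=z$ prevents all flips and switches, so $J^*=1$.

**Step 1: Control strength.** Under the uniform policy, a flip has probability $p$ in every state. A switch has probability $q_y$, where $q_1=q$ and $q_0=1/H\le q$. An action changes these probabilities by at most $p$ and $q_y$, respectively. Given the event, the next state does not depend on the action. The $\chi^2$-divergence is therefore at most
$$p+q+\frac{(p+q)^2}{1-p-q}=\frac{p+q}{1-p-q}\le\kappa.$$

**Step 2: Spectrum.** Under $\rho$, the coordinates are independent and all except $y$ are uniform. Each value of $y$ has probability at least $1/H$. Split the functions on $\mathcal S$ into three orthogonal subspaces:

1. the functions $f(x,y)$;
2. the functions $\operatorname{sgn}(b)f(x,y)$, where good and bad have opposite signs;
3. the functions with conditional mean zero given $(x,y,b)$.

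The matrix $P$ preserves the first subspace and annihilates the third. On the second, it maps $f(x,y)$ to $(1-2p-q_y)f(x+1,y)$, an operation of norm at most $1-2p$. Thus $P$, $P^*$, and $L$ are block diagonal, and $L\succeq\lambda I$ on the last two subspaces.

Let $d$ be the number of eigenvalues below $\lambda$. Then $\lambda_{d+1}\ge\lambda$, and $\phi$ depends only on $(x,y)$. We use the same function of $(x,y)$ for all relabelings. By Bessel's inequality,
$$|\phi(s)|^2\le\frac1{\rho(x,y)}\le(\ell+1)H\le H^2.$$
Also $\|\mu_0/\rho\|^2\le2(\ell+1)H\le H^2$, so we may take $B=H^2$.

Similarly, the eigenvectors with eigenvalue below one depend only on $(x,y,b)$. There are at most $4(\ell+1)\le2H$ of them, and their squares sum to at most $H^2$. This is the fact used in Section 5.

**Step 3: A good planner must protect the bit.** Let $\mathcal G$ be the event that the first $\ell$ real actions are cheap and the bit of $S_\ell$ is good. Outside $\mathcal G$, there is a first time $t\le\ell$ at which either $t<\ell$ and the action is costly, or $t=\ell$ and the bit is bad. At that time $y$ still equals $1$, and a switch follows with conditional probability at least $q$.

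After such a switch, the flag stays at $0$ with probability $1-1/H=\gamma$ per step. The expected loss of normalized return is then at least
$$\frac{(1-\gamma)\gamma^{\ell+1}}{1-\gamma^2}\ge\frac14.$$
Consequently,
$$J^*-J\ge\frac q4\big(1-\Pr(\mathcal G)\big). \tag{16}$$

**Step 4: Labels reveal nothing.** Set $N=\lfloor(1-\lambda/k)^{-\ell}/6\rfloor$ and $N_0=6N^2$, with $H$ large enough that $N\ge1$. Choose the relabeling uniformly at random.

The states drawn by queries and by the real trajectory form a forest, whose roots are the draws from $\rho$ and $\mu_0$. Stop the experiment after $N$ nodes. Their serial numbers are distinct except with probability at most $N^2/N_0=1/6$. Until a repetition occurs, each new label is uniform among the unused labels.

At a cost of $1/6$ in probability, we may therefore treat the labels as the planner's own randomness. In the resulting experiment, the planner observes only $(x,y)$ at each node.

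**Step 5: Marked nodes.** We track the influence of the initial bit, in the manner of disagreement percolation (van den Berg, 1993). Mark every root drawn from $\mu_0$. Marked nodes will always be good and have $y=1$. When action $a$ is applied at a marked node with $x<\ell$ and key $z$, let $q(a)\in\{0,2q\}$ be its switch probability, and generate the child as follows:

- with probability $q(a)$, a switch occurs;
- with probability $p^+(a,z)$, a flip occurs, so the child is bad;
- with probability $p^-(a)$, the child is good and unmarked;
- otherwise, the child is good and marked.

These probabilities are valid by (15), and ignoring the marks gives the true dynamics. No other node is marked. A cheap action never turns a bad bit into a good one before a switch, and $p^-(a)=0$ for such actions. Hence $S_\ell$ is marked on $\mathcal G$.

It remains to bound the probability that a marked node with $x=\ell$ appears. This probability is unchanged if such nodes, once created, transition as bad nodes do. We make that modification.

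Define the *masked record* of the experiment by writing every marked node as bad, and omitting the keys of all nodes written as bad. The record also includes the planner's randomness, so it determines all of the planner's choices.

Consider a node written as bad. Its child comes from a switch with the switch probability of a bad node. The child is written as good without a switch with probability $p^-(a)$, and as bad without a switch otherwise. This law depends on neither the node's mark nor its key. We may therefore generate the whole masked record first. Afterwards, we draw the omitted keys independently and uniformly, and fill in the marks from the roots down.

Given the record, a marked parent can pass its mark only to a child that is written as bad and did not come from a switch. Given also the parent's key $z$, it does so with probability
$$1-\frac{p^+(a,z)}{1-q(a)-p^-(a)}\le1-p^+(a,z).$$
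For each action, the average of $p^+(a,z)$ over $z$ is at least $2p/k=\lambda/k$. The parents along a path have independent keys. Each node with $x=\ell$ is thus marked with conditional probability at most $(1-\lambda/k)^\ell$. By a union bound, such a node appears among the first $N$ with probability at most $1/6$.

**Step 6: Conclusion.** Let $c_0=\lambda/(3k)$. Suppose that the planner makes at most $e^{c_0H}$ expected queries on every member of the family during preprocessing and its first $H$ decisions. For $H$ large enough,
$$e^{c_0H}+\ell+1\le N/6.$$
By Markov's inequality, $S_\ell$ is among the first $N$ nodes except with probability $1/6$. Together with Steps 4 and 5, this gives $\Pr(\mathcal G)\le1/2$ under the random relabeling. By (16), some member of the family has $J^*-J\ge q/8$. The theorem follows with $\varepsilon_0=q/9$. ∎
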